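# EXACT CONVERGENCE CONDITIONS FOR THE KUSHNER–GAVIN EXTENSION OF KESTEN'S METHOD

Claude

*Autonomous unpublished manuscript*

Kushner and Gavin minimize a noisily observed function by a sequence of line searches, or cycles, of Kesten's type. Let $A_n$ be the sum of the gains allotted to the $n$th cycle, and $\underline c_n$ its smallest difference interval. Suppose that the intervals are nonincreasing and that every cycle ends, and retain all their hypotheses except the summability of gain times interval. We prove that the initial points of the cycles have only stationary limit points w.p. 1, for all such systems in all dimensions, if and only if $\sum\min(A_n,1)\underline c_n^2<\infty$. The same holds for all the iterates if and only if, in addition, the $A_n$ are bounded. In both cases the gradient tends to zero, even on unbounded paths. We also determine how scarce the cycles with useful directions may be.

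*Key words and phrases.* Stochastic approximation, Kesten's rule, Kiefer–Wolfowitz procedure, line search, Whitney's function.

**1. Introduction.** Suppose that a function $f$ on $R^r$ is to be minimized from noisy observations of its values. The Kiefer–Wolfowitz method uses gains $a_k$ and difference intervals $c_k$ on a schedule fixed in advance. Kesten (1958) kept each gain until the iterates reversed their direction. Kushner and Gavin (1973) carried this idea to multimodal functions of several variables, by joining one-dimensional searches (cycles) along quite general directions. Under hypotheses which include $\sum a_kc_k<\infty$, their theorem makes two assertions. The first is that, w.p. 1, all finite limit points of the initial points $X_n$ of the cycles are stationary. The second is that the same is true of the whole sequence of iterates.

Later multidimensional forms of Kesten's rule, such as those of Delyon and Juditsky (1993) and Cruz (2011), concern the Robbins–Monro problem with a single root. For gradient methods with prescribed gains, Bertsekas and Tsitsiklis (2000) proved that the gradient tends to zero without assuming bounded iterates. Karandikar and Vidyasagar (2024) treat finite differences with very general noise, still under $\sum a_kc_k<\infty$. It is known that only the square of the bias need enter the descent inequality (e.g., Ajalloeian and Stich (2020)), which for prescribed gains leads to $\sum a_kc_k^2<\infty$. The theory of Benaïm (1996) and Tadić and Doucet (2017) dispenses with summability of the bias, but then needs bounded iterates and a property of Sard's type.

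We find the exact conditions for the Kushner–Gavin procedure. Let $f$ be bounded below with Lipschitz gradient $f_x$. Keep their conditions on the noise and directions, and their remaining conditions (2.2) on the coefficients. Suppose that every cycle ends and that $c_k$ is nonincreasing. Then
$$\sum_n\min(A_n,1)\,\underline c_n^2<\infty \tag{1.1}$$
implies $f_x(X_n)\to0$ w.p. 1. Whenever (1.1) fails, there is a counterexample to the first assertion in $R^6$, with normal errors. Condition (1.1) is weaker than $\sum a_kc_k^2<\infty$: with long enough cycles, it allows $c_k$ to decrease arbitrarily slowly.

The second assertion, whose proof is not written out in [10], is false as stated. It needs $\sup A_n<\infty$, and whenever the $A_n$ are unbounded there is a counterexample in $R^3$. We also settle a question left informal in [10], namely how often the condition on the directions may be suspended. Necessity is always meant in the worst case over the admissible functions and direction rules.

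The convergence proof treats a central difference as the exact derivative of an averaged function (cf. Flaxman, Kalai and McMahan (2005)). As the direction is fixed during a cycle, the bias can then be charged once per cycle instead of once per step. This leads to a stochastic form of the inequality of Zoutendijk (1970). Our condition on the directions is akin to persistent excitation (Morgan and Narendra (1977)). The example in $R^3$ is in the spirit of the cycling line searches of Powell (1973). The one in $R^6$ uses the function of Whitney (1935), and the idea that a gradient flow can have nonstationary chain recurrent points (Hurley (1995)). The added difficulty is that we cannot choose the perturbation. It must be the finite difference error of $f$ itself, and must suffice however slowly (1.1) diverges.

**2. Description of the process.** Let $(a_k,c_k)$, $k\ge1$, be pairs of positive numbers. Divide the positive integers into consecutive finite nonempty blocks $I_1,I_2,\dots$. The pairs with $k\in I_n$ are the $(a_i^n,c_i^n)$ of [10]. The $n$th *cycle* starts at $X_n$, has a unit direction $d_n$, and ends at $X_{n+1}$; the point $X_1$ is fixed. The cycle consists of one *stage* for each $k\in I_n$, and stage $k$ consists of one or more *steps* with the pair $(a_k,c_k)$.

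Number all the steps consecutively. Step $j$ starts at $Z_j$, belongs to stage $k(j)$, and has the direction $u_j$ of its cycle. Thus $\{Z_j\}$ lists all the iterates $X_i^n$ of [10]. Put $b_j=a_{k(j)}$, $e_j=c_{k(j)}$, and
$$Df(x,c,u)=\frac{f(x+cu)-f(x-cu)}{2c},\qquad Df(x,0,u)=u'f_x(x),\qquad h_j=Df(Z_j,e_j,u_j).$$
The observed difference quotient is $DY_j=h_j+\xi_j$, and
$$Z_{j+1}=Z_j-b_ju_j(h_j+\xi_j). \tag{2.1}$$
Under *Kesten's rule*, as in [10], a stage ends with step $j$ when $j$ is not the first step of its cycle and $DY_jDY_{j-1}<0$. Under the *one-step rule*, every stage has a single step. Let $\Omega_0$ be the event that all cycles end. Off this event the sequence $X_n$ is not defined. Let $D_0=\{x:f_x(x)=0\}$.

Let $P_j,E_j$ denote conditioning on the data available just before the observations of step $j$, including $Z_j,u_j,k(j)$. Let $\mathscr G_k$ measure these data at the first step of stage $k$, and let $\mathscr B_n$ measure the data just before $d_n$ is chosen. Throughout we assume
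$$\sum a_k=\infty,\qquad \sum a_k^2/c_k^2<\infty,\qquad c_k\to0,\qquad a_k/c_k^2\to0. \tag{2.2}$$
These are the conditions of [10], with $\sum a_kc_k<\infty$ deleted. The next four conditions generalize (A1)–(A4) of that paper.

(B1) $f\ge B$ for some real $B$, and $f_x$ is Lipschitz with constant $K$.

(B2) There are positive $\delta,\Lambda$ with the following property. Call step $j$ *flat* if $|h_j|\le\delta$, and let $\nu_k$ be the number of flat steps in stage $k$. Then $E(\nu_k^2\mid\mathscr G_k)\le\Lambda^2$.

This is trivial for the one-step rule. For Kesten's rule it follows from (A2) of [10], which requires that $P_j\{DY_j>0\}$ and $P_j\{DY_j<0\}$ be at least some $\delta_1>0$ at flat steps.

To see this, fix $j\le J$, and let $\nu$ count the flat steps of stage $k(j)$ among $j,\dots,J$. Let $\nu'$ count those among them whose predecessor is in the same stage and has $DY\ne0$. Let $\nu''$ count those at which $DY=0$. A step with $DY=0$ leaves the point unchanged, so $\nu\le1+\nu'+\nu''$. Each step counted by $\nu'$ ends the stage with conditional probability at least $\delta_1$, so $E_j\nu'\le1/\delta_1$. Also $E_j\nu''\le(1-2\delta_1)E_j\nu$. Hence $E_j\nu\le\delta_1^{-2}$, and we may let $J\to\infty$. Finally, $\nu_k^2$ is at most twice the sum, over the flat steps of the stage, of the number of flat steps from that one on. Thus $E(\nu_k^2\mid\mathscr G_k)\le2\delta_1^{-4}$.

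For the next condition, fix numbers $\pi_n\in[0,1]$.

(B3) There are $\gamma>0$ and positive numbers $\epsilon_n\to0$ such that, on the set where $\epsilon_n<|f_x(X_n)|<1/\epsilon_n$,
$$E\big[(d_n'f_x(X_n))^2\mid\mathscr B_n\big]\ge\gamma\pi_n|f_x(X_n)|^2. \tag{2.3}$$

For $\pi_n\equiv1$ this is equivalent to (A3) of [10]. That condition asks that $|d_n'f_x(X_n)|\ge\gamma_1|f_x(X_n)|$ with conditional probability at least $\gamma_2$ once $n\ge N(f_x(X_n))$, where $N$ is continuous on the nonzero vectors. In one direction, take $\gamma=\gamma_1^2\gamma_2$ and note that $N$ is bounded on compact annuli. In the other, take $\gamma_1^2=\gamma_2=\gamma/2$ and $N$ sufficiently large. A zero value of $\pi_n$ leaves $d_n$ unrestricted.

(B4) For some $\sigma$, $E_j\xi_j=0$ and $E_j\xi_j^2\le\sigma^2/e_j^2$.

Define
$$A_n=\sum_{k\in I_n}a_k,\quad w_n=\min(A_n,1),\quad t_n=\sum_{m<n}A_m,\quad \tau_j=\sum_{k<k(j)}a_k,$$
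$$\underline c_n=\min_{k\in I_n}c_k,\quad O_n=\sum_{k,k+1\in I_n}|c_{k+1}^2-c_k^2|,\quad U_n=\sum_{k\in I_n}a_kc_k^2,\quad V_n=\underline c_n^2+O_n.$$
We call $A_n$ the *length* of cycle $n$. Our two conditions on these deterministic quantities are
$$\sum_n\min(U_n,V_n)<\infty, \tag{2.4}$$
$$\liminf_{n\to\infty}\sum_{m:\,|t_m-t_n|\le T}\pi_mw_m>0\quad\text{for some }T<\infty. \tag{2.5}$$
Condition (2.4) follows from $\sum a_kc_k^2<\infty$. Since
$$w_n\underline c_n^2\le\min(U_n,V_n)\le w_n\underline c_n^2+O_n,$$
it is equivalent to (1.1) whenever $\sum O_n<\infty$. This covers intervals which are nonincreasing, and intervals which are constant within each cycle. Condition (2.5) holds automatically, with $T=1$, when $\pi_n\equiv1$.

**3. The main theorems.**

THEOREM 1. *Assume* (2.2), (2.4), (B1), (B2) *and* (B4). *Then the following hold w.p.* 1 *on $\Omega_0$.*

(a) *For any choice of directions, $f(Z_j)$ converges, $\sum w_n(d_n'f_x(X_n))^2<\infty$, and, for every $T$,*
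$$\max\{|Z_j-X_n|:|\tau_j-t_n|\le T\}\to0. \tag{3.1}$$

(b) *Under* (B3) *and* (2.5), $f_x(X_n)\to0$.

(c) *Under* (B3), (2.5) *and $\sup A_n<\infty$, $f_x(Z_j)\to0$.*

*Moreover $P(\Omega_0)=1$ if, for all $k$,*
$$2Ka_k\le1,\qquad K^2c_k^2+4K\sigma^2a_k/c_k^2\le\delta^2. \tag{3.2}$$

THEOREM 2. *Let the blocks, the $\pi_n$, and coefficients satisfying* (2.2) *be given, and use Kesten's rule or the one-step rule. Suppose that*

(i) $\sum w_n\underline c_n^2=\infty$, *or* (ii) (2.5) *fails, or* (iii) $\sup A_n=\infty$.

*Take $r=6$ in case* (i) *and $r=3$ otherwise. Then there are a bounded $C^2$ function $f$ with bounded first and second derivatives, an initial point, additive i.i.d. normal observation errors, and a direction rule, for which* (B1)–(B4) *hold, $P(\Omega_0)=1$, and the following event has probability as near to one as we please. The iterates are bounded, and a point outside $D_0$ is a limit point of $\{X_n\}$ in cases* (i) *and* (ii), *and of $\{Z_j\}$ in case* (iii).

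The two theorems combine as follows.

COROLLARY. *Assume* (2.2) *and $\sum O_n<\infty$, and use either rule. Then $X_n\to D_0\cup\{\infty\}$ w.p.* 1 *on $\Omega_0$, for all systems of all dimensions satisfying* (B1)–(B4), *if and only if* (1.1) *and* (2.5) *hold. The same is true of $Z_j$ if and only if, in addition, $\sup A_n<\infty$. In each case the gradient then tends to zero.*

*Remarks and Outline of Proof.* When $\pi_n\equiv1$, the examples satisfy (A1)–(A4) of [10], so the corollary holds for that narrower class as well. The choice $a_k=1/k$, $c_k=k^{-1/4}$, $I_n=\{k:n!\le k<(n+1)!\}$ meets all the conditions on the coefficients in [10], and falls under (iii). On the other hand, take $a_k=1/k$, $c_k=(\log(k+1))^{-1/4}$ and $I_n=\{k:(n-1)^3\le\log k<n^3\}$. Then (2.4) holds, although $\sum a_kc_k^2=\infty$.

It is suggested in [10] that (A3) may be suspended on some cycles, if the ratio of their total length to that of the others does not tend to infinity. This is not enough. If $A_n\to0$, and (A3) is suspended just when $t_n\in\bigcup_i[2^i,2^i+i]$, the ratio tends to zero but (2.5) fails. If the $A_n$ are nonincreasing, however, (2.5) holds as soon as (A3) is imposed once in every $s$ cycles, for any fixed $s$.

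Part (a) also covers rules which violate (B3). The $w_m$ with $|t_m-t_n|\le T$ add to at most $2T+1$, so (a) and (B1) give
$$\sum_{|t_m-t_n|\le T}w_m(d_m'f_x(X_n))^2\to0.$$
Hence $f_x(Z_j)\to0$ if, for instance, the $A_n$ are nonincreasing and the coordinate directions are used in rotation.

The proof of Theorem 1 has four parts. Part 1 gives a descent inequality for an averaged function, and Part 2 derives (3.1). Part 3 bounds the slopes at the starts of the cycles, and Part 4 brings in the directions. Theorem 2 is proved in Section 4.

PROOF OF THEOREM 1. By (2.2), (3.2) holds from some cycle $n_0$ on. We may condition on the event that this cycle is reached with $f(X_{n_0})$ below a given constant, and discard the earlier cycles. So assume that (3.2) always holds and that $f(X_1)$ is bounded.

*Part* 1. For $s\ge0$ and a unit vector $u$, let $f^{s,u}(x)=\frac12\int_{-1}^1f(x+stu)\,dt$. This function satisfies (B1), its derivative in the direction $u$ is $Df(x,s,u)$, and $f^{0,u}=f$. By (B1),
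$$|Df(x,s,u)-Df(x,\bar s,u)|\le \tfrac K2|s-\bar s|,\qquad |f^{s,u}-f^{\bar s,u}|\le\tfrac K6|s^2-\bar s^2|. \tag{3.3}$$
For the second bound, note that $\partial f^{s,u}/\partial s=\frac12\int_{-1}^1t\,u'[f_x(x+stu)-f_x(x)]\,dt$ has modulus at most $Ks/3$.

For $k\in I_n$, put $s_k=c_k$ if $V_n<U_n$, and $s_k=0$ otherwise. Put $\Delta_k=|s_{k+1}^2-s_k^2|$ if $k$ and $k+1$ lie in the same block, and $\Delta_k=s_k^2+s_{k+1}^2$ otherwise. Since $c_k^2\le V_n$ on $I_n$, (2.4) gives $\sum\Delta_k<\infty$ and $\sum a_k(c_k-s_k)^2<\infty$. Define
$$L_j=f^{s_{k(j)},u_j}(Z_j)-B+\tfrac K6\sum_{k\ge k(j)}\Delta_k\ \ge0,\qquad \lambda_k=\tfrac18K^2(c_k-s_k)^2+\tfrac12K\sigma^2a_k/c_k^2.$$
Then $\sum a_k\lambda_k<\infty$ and $\lambda_k\le\delta^2/8$.

When stage $k$ ends, the averaged function changes by at most $K\Delta_k/6$. This follows from (3.3), comparing both functions with $f$ if the cycle ends too. Write $g_j=Df(Z_j,s_{k(j)},u_j)$. Taylor's formula and (B4) now give
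$$E_jL_{j+1}-L_j\le-b_jg_jh_j+\tfrac K2b_j^2(h_j^2+\sigma^2/e_j^2)\le-\tfrac14b_jh_j^2+b_j\lambda_{k(j)}.$$
Here we used $-2g_jh_j\le(g_j-h_j)^2-h_j^2$, (3.3) and (3.2). At a step which is not flat, $\lambda_{k(j)}\le h_j^2/8$. Therefore
$$E_jL_{j+1}\le L_j-\tfrac18b_jh_j^2+b_j\lambda_{k(j)}1\{|h_j|\le\delta\}. \tag{3.4}$$
By (B2), the sum of the last terms has expectation at most $\Lambda\sum a_k\lambda_k$. Hence $L_j$ converges w.p. 1, by the convergence theorem for nonnegative supermartingales with summable perturbations (Robbins and Siegmund (1971)). Taking expectations in (3.4) gives
$$C:=E\sum b_jh_j^2<\infty. \tag{3.5}$$
Each stage has finitely many flat steps by (B2), and finitely many others by (3.5). So $P(\Omega_0)=1$ and $k(j)\to\infty$. Then $f(Z_j)-L_j\to B$, and $f(Z_j)$ converges.

*Part* 2. Separating the flat steps from the others gives, for any constants $\theta_k\ge0$,
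$$E\sum_jb_j\theta_{k(j)}\le\Lambda\sum_ka_k\theta_k+C\delta^{-2}\sup_k\theta_k. \tag{3.6}$$
With $\theta_k=a_k/c_k^2$, this and (B4) show that $E\sum b_j^2\xi_j^2<\infty$. So the martingale $\sum b_ju_j\xi_j$ converges w.p. 1. So does $\sum a_k(\nu_k-E(\nu_k\mid\mathscr G_k))$, by (B2) and $\sum a_k^2<\infty$.

Let $\sum^*$ denote summation over the steps, or stages, with $|\tau_j-t_n|\le T$. The last convergence implies $\limsup_n\sum^*a_k\nu_k\le2T\Lambda$. For $0<\eta\le\delta$,
$$\textstyle\sum^*b_j|h_j|\le\eta\sum^*a_k\nu_k+\eta^{-1}\sum^*b_jh_j^2.$$
Let $n\to\infty$, using (3.5), and then let $\eta\to0$. We find that the left side tends to zero. Together with the convergence of $\sum b_ju_j\xi_j$, this proves (3.1).

*Part* 3. Let $H_n$ be the sum of $b_jh_j^2$ over cycle $n$. Let $M_n$ be the largest modulus of the partial sums of $b_j\xi_j$, counted from the start of that cycle. Then $E\sum(H_n+M_n^2)<\infty$, by (3.5), Part 2 and Doob's inequality.

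The gains used in the cycle add to at least $w_n$. Truncate them to numbers $\tilde b_j\le b_j$ by keeping only the first $w_n$ units of their sum. If $\tilde b_j>0$, the earlier gains of the cycle add to less than one, so $|Z_j-X_n|\le H_n^{1/2}+M_n$ by Schwarz's inequality. Consequently
$$|d_n'f_x(X_n)|\le|h_j|+Ke_j+KH_n^{1/2}+KM_n.$$
Square, multiply by $\tilde b_j$, and sum over the cycle:
$$w_n(d_n'f_x(X_n))^2\le4H_n+4K^2\Big(\sum\tilde b_je_j^2+H_n+M_n^2\Big).$$
If $V_n<U_n$, the inner sum is at most $V_n$. Its total over the other cycles has finite expectation, by (3.6) with $\theta_k=(c_k-s_k)^2$. Thus
$$E\sum w_n(d_n'f_x(X_n))^2<\infty, \tag{3.7}$$
and (a) is proved.

*Part* 4. Condition (B1) implies $|f_x|^2\le2K(f-B)$, so $f_x(X_n)$ is bounded w.p. 1. By (3.7) and (B3), therefore, w.p. 1 and for every $\eta>0$,
$$\sum_m\pi_mw_m1\{|f_x(X_m)|\ge\eta\}<\infty. \tag{3.8}$$
Suppose that $|f_x(X_n)|\ge2\eta$ for infinitely many $n$. For large such $n$, (3.1) gives $|f_x(X_m)|\ge\eta$ whenever $|t_m-t_n|\le T$. The sum in (2.5) is then bounded by a tail of (3.8), and tends to zero along these $n$. This contradiction proves (b). Assertion (c) follows from (b) and (3.1), with $T=\sup A_n$. ∎

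**4. The counterexamples.** Two mechanisms are used. In cases (ii) and (iii), the process repeatedly travels along an almost level line, across which the gradient is large. In case (i), the finite difference error in two coordinates drives the other four uphill along a connected set of stationary points. They then descend through nonstationary points, and the climb starts again.

PROOF OF THEOREM 2.

*Part* 1. We begin with three reductions.

*Scale.* Let $\tilde Z_j$ be the process for a function $\tilde f$, standard normal errors, and coefficients $(\lambda a_k,\lambda_1c_k)$. Then $\tilde Z_j/\lambda_1$ is the process with coefficients $(a_k,c_k)$ for the function $\lambda\lambda_1^{-2}\tilde f(\lambda_1x)$, with the errors multiplied by $\lambda\lambda_1^{-2}$. Conditions (2.2) and (i)–(iii) are unaffected by this change. We may therefore use standard normal errors, and multiply the $c_k$, and then the $a_k$, by constants as small as we wish. We always arrange that $c_k\le1$, $K\ge1$ and $2Ka_k\le1$.

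*Noise.* Our functions have bounded gradients. With $\delta=1+\sup|f_x|$, every step is flat. As $\xi_j$ is conditionally normal with variance $1/(2e_j^2)\ge\frac12$, conditions (A2), (B2) and (B4) hold, with $\Lambda$ depending only on $\delta$. In particular $P(\Omega_0)=1$.

Let $W_j$ be vectors of norm at most one, each known before step $j$. Call a set of consecutive steps a *run*. For every direction rule, the martingale $\sum b_j\xi_jW_j$ converges w.p. 1, and Kolmogorov's inequality gives
$$P\Big\{\big|\textstyle\sum_{\rm run}b_j\xi_jW_j\big|>\eta\text{ for some run in stages}\ge k\Big\}\le4\Lambda\eta^{-2}\sum_{i\ge k}a_i^2/c_i^2. \tag{4.1}$$

*Directions.* Instead of (B3), it suffices to verify, for some $\gamma\in(0,1]$ and on the event in question, that
$$|f_x(X_n)|\,1\{(2.3)\text{ fails at }n\}\to0. \tag{4.2}$$
Indeed, by Egorov's theorem, there are constants $\epsilon_n\to0$ which bound these variables on all of the event but a part of arbitrarily small probability. Follow the given rule until one of these bounds is first violated, and use the gradient direction from that cycle on. The new rule satisfies (B3), and produces the same paths on the rest of the event. (Where the gradient vanishes, its direction is taken to be any fixed unit vector.)

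*Part* 2. We need an estimate for a perturbed search along a line. Let $\phi(\theta)=f(Q_0+\theta u)$ and $Q=Q_0+\theta^*u$, where $|u|=1$. Suppose that $\phi'(\theta^*)=0$, and that $\phi''\ge\kappa>0$ for $|\theta-\theta^*|\le|\theta^*|+1$.

Consider a run in which certain steps, called *regular*, have direction $u$. Let $\bar b_j$, $-\theta_j$ and $S_j$ be the sums of $b_i$, $b_ih_i$ and $b_i\xi_i$ over the regular steps of the run before $j$. Define $R_j$ by
$$Z_j=Q_0+(\theta_j-S_j)u+R_j.$$
Thus $R_j$ is the initial offset from $Q_0$, plus the displacement due to the other steps. If $|S_j|,|R_j|,e_j\le\eta\le\kappa/(5K)$ throughout, then
$$|Z_j-Q|\le|Q_0-Q|\exp(-\kappa\bar b_j)+5K\eta/\kappa. \tag{4.3}$$
To prove this, note that $|h_j-\phi'(\theta_j)|\le3K\eta$ at a regular step. While $\theta_j$ is in the stated interval, it follows that
$$|\theta_{j+1}-\theta^*|\le(1-\kappa b_j)|\theta_j-\theta^*|+3K\eta b_j.$$
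By induction $|\theta_j-\theta^*|\le|\theta^*|\exp(-\kappa\bar b_j)+3K\eta/\kappa$, which keeps $\theta_j$ in the interval and gives (4.3).

*Part* 3. *Cases* (ii) *and* (iii). Let $\Psi(x)=(\max(|x|-2,0))^3$. Let $g$ be smooth, with $g=0$ on $(-\infty,-1]$ and $g=1$ on $[-\frac12,\frac12]$. On $[1,\infty)$, let $g=1$ in case (ii) and $g=0$ in case (iii). Take $f$ of class $C^2$ with compact support, and equal to
$$g(x)y+\tfrac12(y^2+z^2)+\Psi(x)$$
in the ball of radius 20. Start at $(-2,0,1)$. Put
$$\kappa_l=4^{-l}/100,\qquad \eta_l=2^{-l}\kappa_l/(160K),\qquad \rho_l=\eta_{l+2}/(10K),$$
and choose increasing $T_l$ with $8\exp(-\kappa_l(T_l-1))\le2^{-l}/32$.

We divide the cycles deterministically into rest 0, crossing 1, rest 1, crossing 2, and so on. In a rest the direction is $(0,1,0)$. In a crossing which begins at $(x,y,z)$, the regular direction is that of $(-\operatorname{sgn}x,0,-z/16)$, with $\operatorname{sgn}0=1$.

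In case (iii), crossing $l$ is a single cycle of length at least $T_l$.

In case (ii), the crossings come in pairs, rest $l$ being empty for odd $l$. For odd $l$, choose $n_l$ and put $J_l=\{m:|t_m-t_{n_l}|\le T_{l+1}\}$. Crossing $l$ consists of cycles $\min J_l-1,\dots,n_l-1$, and crossing $l+1$ of cycles $n_l,\dots,\max J_l$. Both have total length greater than $T_{l+1}$. A cycle $m\in J_l$ is *forced* with probability $\pi_m$, independently of the past, and then uses the gradient direction. Thus (2.3) holds on $J_l$ with $\gamma=1$. All steps which are not forced are regular.

We place the crossings successively, so that the following hold.

(α) Rest $l$, unless prescribed to be empty, has length at least $\log(1/\rho_l)$.

(β) From the start of crossing $l$ on (from the beginning, if $l=0$), $e_j\le\rho_l$. Moreover, the sums of $b_j\xi_ju_j$ over the regular steps of any run, and over its forced steps, have norm at most $\rho_l$.

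(γ) In case (ii), the forced steps of $J_l$ have total gain at most $\rho_l/\delta$.

These can be made to hold for all $l$ with probability arbitrarily near one. For (α) and (β), place the crossings late enough and use (4.1), with a change of scale for $l=0$. For (γ), put $\mu_l=\sum_{J_l}\pi_mw_m$. Since (2.5) fails, $\mu_l$ can be made arbitrarily small with $n_l$ arbitrarily large. The probability that some cycle of $J_l$ with $A_m>1$ is forced is at most $\mu_l$. The expected total gain in the other forced cycles is at most $\Lambda\mu_l$.

On this event, we show by induction that crossing $l$ starts with
$$1\le(-1)^lx\le4,\qquad 2^{1-l}\le z\le(7/8)^{l-1}, \tag{4.4}$$
and that $|R_j|\le\eta_l$ throughout it, for $Q_0=(x,0,z)$.

In a nonempty rest $l$, the coordinates $x,z$ are fixed, $g(x)=0$, and initially $|y|\le\eta_l$. By (4.3) with $\kappa=1$, we have $|y|\le\eta_l+5K\rho_l$ throughout the rest, and $|y|\le6K\rho_l=0.6\eta_{l+2}$ at its end. Regular steps of a crossing do not change $y$. In case (ii), the forced steps of any run within the next two crossings produce a displacement of at most $2\rho_{l+1}\le0.2\eta_{l+2}$. This gives the bound on $R_j$ up to the next nonempty rest.

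Now consider crossing $l$, say with $x<0$. On the line $(x+t,0,z(1-t/16))$, the derivative of $f$ with respect to $t$ is
$$\Psi'(x+t)-z^2(1-t/16)/16.$$
It is negative at $x+t=2$ and positive at $x+t=3$. So it vanishes at a point $Q=(x^*,0,z^*)$ with $3<t<7$. Hence
$$2<x^*<3,\qquad \tfrac9{16}z<z^*<\tfrac{13}{16}z,\qquad |\Psi'(x^*)|\le z^2/16,\qquad |Q_0-Q|<8.$$
Within distance 9 of $Q$, the second derivative along the line in unit speed is at least $z^2/257\ge\kappa_l$. The regular gains add to at least $T_l-1$. By (4.3), the crossing stays within distance 9 of $Q$, and ends within $2^{-l}/16\le z/32$ of it. This gives (4.4) for $l+1$.

The iterates are thus bounded. In the nonempty rests, end points included, the gradient is $(\Psi'(x),y,z)$, and it tends to zero by the estimates above. Every cycle outside the sets $J_l$ starts at such a point, so (4.2) holds.

In case (ii), the points $X_{n_l}$ have $x\ge1$. In case (iii), the steps tend to zero, so every late crossing has an iterate with $|x|\le\frac12$. At all these points $\partial f/\partial y=1+y\ge\frac12$. This settles both cases.

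*Part* 4. *Case* (i): *the construction.* Choose an odd $C^2$ function $\chi$ with $\chi'(0)=0$, such that $\chi''$ is nondecreasing, $0<\chi''\le1$ on $(0,\infty)$, and
$$\sum w_n\beta_n^2=\infty,\qquad\text{where }\beta_n=\underline c_n\chi''(\underline c_n/4)/16. \tag{4.5}$$
To do so, take $x_i\downarrow0$ such that the terms $w_n\underline c_n^2$ with $x_{i+1}\le\underline c_n/4<x_i$ add to at least $i^2$, and make $\chi''\ge1/i$ on that interval.

Let $\omega_1,\omega_2,\omega_3$ be unit vectors in $R^2$ at angles of $120^\circ$, and put $\psi(p)=-\sum_i\chi(\omega_i'p)$. The gradient of $\psi$ vanishes at 0, and its Hessian has norm at most $\frac32$. For $s>0$,
$$D\psi(0,s,\omega_i)=-\frac{\chi(s)-2\chi(s/2)}s=-\frac1s\int_0^s\min(t,s-t)\chi''(t)\,dt\le-\frac s8\chi''(s/2). \tag{4.6}$$

Whitney (1935) showed that there is a $C^2$ function $G$ on $R^3$ which is not constant on a certain arc $\Gamma_0$ of its stationary points. Normalize it so that $G(q_0)=0$ and $G(q_1)=1$, with $q_0,q_1\in\Gamma_0$. Let $\varphi$ be smooth and nonincreasing, with $\varphi=1$ on $(-\infty,1]$, $\varphi=0$ on $[4,\infty)$, and $\varphi'<0$ on $[2,3]$. The compact connected set
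$$\Gamma=(\Gamma_0\times\{0,6\})\cup(\{q_0\}\times[0,6])$$
consists of stationary points of $G(q)\varphi(t)$. It contains $Q^+=(q_1,0)$ and $Q^-=(q_1,6)$.

Write $y=(q,t)$. Let $F(y)$ be a $C^2$ function of compact support, with gradient and Hessian of norm at most one, which equals a positive multiple of $G(q)\varphi(t)$ within distance 10 of $\Gamma$. Put $\mu=1/50$ and
$$f(p,y)=\Phi(p)+\mu F(y),$$
where $\Phi$ is $C^2$ with compact support, and $\Phi(p)=\frac12|p|^2+\mu\psi(p)$ for $|p|\le3$. Start at $(0,Q^-)$.

Since $\Gamma$ is connected, for each $l$ it contains a finite chain of points from $Q^-$ to $Q^+$ with gaps at most $1/l$. List these chains one after another, to form a sequence of *targets*. To each target $Q$ corresponds a *leg*, made of consecutive cycles. Throughout the leg, $v$ is the unit vector pointing from the leg's initial $y$ to $Q$ (arbitrary if they coincide). The leg ends with the first cycle after which $v'(y-Q)\ge0$. A leg from the end $Q^+$ of one chain to the start $Q^-$ of the next is called a *descent*.

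Choose constants $\zeta_n\to0$ with $\max_{I_n}c_k\le\zeta_n\le1$ and $\sum_n\zeta_n^{-1}\sum_{I_n}a_k^2/c_k^2<\infty$. At $X_n=(p,y)$, select $\omega$ among the $\omega_i$ with $\omega'p\le-|p|/2$, and put
$$d_n=\alpha_n(\omega,\theta_nv),\qquad\alpha_n=(1+\theta_n^2)^{-1/2}.$$
Here $\theta_n=1$ if the leg is a descent and $v'F_y(y)\le-\zeta_n$. Otherwise $\theta_n=\beta_n/2$. For $|p|\le1$ and $e\le1$,
$$Df((p,y),e,d_n)=\alpha_n\big[\omega'p+\mu D\psi(p,\alpha_ne,\omega)+\mu\theta_nDF(y,\alpha_n\theta_ne,v)\big]. \tag{4.7}$$

*Part* 5. *Case* (i): *the motion.* Let $N_j$ be the $p$-component of $\sum_{i<j}b_i\xi_iu_i$. By (4.1) and a scaling of the gains, the event $\sup|N_j|\le\mu$ has probability as near one as we please. We work on this event.

First, $p$ stays small. Put $\tilde p_j=p_j+N_j$. While $|p_j|\le1$, (4.7) gives
$$\tilde p_{j+1}=\tilde p_j-b_j\alpha_n^2\,\omega\,(\omega'\tilde p_j+\vartheta_j),\qquad|\vartheta_j|\le5\mu.$$
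Within a cycle, therefore, $|\omega'\tilde p_j|$ never exceeds the larger of $5\mu$ and its initial value, and the component orthogonal to $\omega$ is constant. If that initial value is at least $5\mu$, then $|\tilde p_j|$ never exceeds its own initial value. Otherwise the cycle starts with $|p|\le2|\omega'p|\le12\mu$, and $|\tilde p_j|\le18\mu$ throughout it. By induction, $|\tilde p_j|\le18\mu$ and $|p_j|\le19\mu<\frac12$ for all $j$. It follows that *$y$ moves by less than $\theta_n$ during cycle $n$.*

Next, $y$ advances. By (4.6), (4.7) and the choice of $\omega$, every step of cycle $n$ satisfies $Df(X_n,e_j,d_n)\le-D_n$, where
$$D_n=\mu\zeta_n/4\ \text{ if }\theta_n=1,\qquad D_n=\mu\beta_n/4\ \text{ otherwise}.$$
In both cases $\theta_nD_n\ge\mu\beta_n^2/8$ and $\theta_n/D_n\le4/(\mu\zeta_n)$.

Put $\ell_j=d_n'(Z_j-X_n)$. Let $S_j$ be the sum of $b_i\xi_i$ over the steps of the cycle before $j$, let $S^{(n)}$ be its final value, and let $M_n=\max|S_j|$. Since $\frac14\le d_n'f_{xx}d_n\le2$ for $|p|\le2$, we have $h_j=Df(X_n,e_j,d_n)+\kappa_j\ell_j$ with $\frac14\le\kappa_j\le2$. Hence
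$$\ell_{j+1}+S_{j+1}\ge(1-b_j\kappa_j)(\ell_j+S_j)+b_j(D_n-2M_n).$$
The final value of $\ell_j$ is thus at least $\Pi_n(D_n-2M_n)-S^{(n)}$, where $\Pi_n=\sum_jb_j\prod_{i>j}(1-b_i\kappa_i)$ and the indices range over the cycle. Now
$$\sum_jb_j\kappa_j\prod_{i>j}(1-b_i\kappa_i)=1-\prod_j(1-b_j\kappa_j)\in[1-e^{-A_n/4},1],$$
so $w_n/10\le\Pi_n\le4$. Also $2M_n\le D_n/2+2M_n^2/D_n$. The increase of $v'y$ over the cycle is $\alpha_n\theta_n$ times the final $\ell_j$, and so is at least
$$\frac{\mu w_n\beta_n^2}{320}-\frac{32M_n^2}{\mu\zeta_n}-\alpha_n\theta_nS^{(n)}. \tag{4.8}$$
The first terms of (4.8) have infinite sum, by (4.5). The second have finite sum w.p. 1, because $EM_n^2\le4\Lambda\sum_{I_n}a_k^2/c_k^2$. The series of the third terms converges by Part 1. Consequently every leg ends, and the largest retreat behind the start of a leg, measured at the ends of its cycles, tends to zero.

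The last cycle of a descent starts within distance one of $Q^-$, where $F_y=0$. So the last cycle of every leg has $\theta_n=\beta_n/2$, and the overshoot of the target tends to zero. Thus the $y$-component of $X_n$ lies within $o(1)$ of the segment joining the previous target to the current one. In particular, all the iterates are bounded.

Outside the descents, $F_y\to0$ at the points $X_n$, because the gaps of the chains tend to zero. On the descents, $v\to(0,1)$ and $q\to q_1$, so $v'F_y=-|F_y|+o(1)$. If $\theta_n\ne1$ there, this again forces $F_y=o(1)$. In every case $\theta_nv'F_y=-|F_y|+o(1)$. Since $\omega'\Phi_p\le-|p|/4$ and $|\Phi_p|\le2|p|$, we obtain
$$d_n'f_x(X_n)\le-|f_x(X_n)|/16+o(1).$$
As $d_n$ is determined by the past, (4.2) follows with $\gamma=1/400$, whatever the $\pi_n$.

Finally, $y$ moves by less than one in each cycle. So every late descent contains an $X_n$ with $2\le t\le3$ and $q$ near $q_1$. The gradient is bounded away from zero at these points, and the proof is complete. ∎

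*Remark.* The second assertion of [10] is not saved by taking $N\equiv0$ in (A3). Let $z$ be complex, and in Part 3 use the function $g(x)y+|z|^2/2$ on $R^4$, with $g$ as in case (iii). At a point $(x,0,z)$ with $1\le|x|\le3$ and $0<|z|\le1$, put $z^*=(1+i)z/2$. Aim at $(x,0,z^*)$ or at $(-2\operatorname{sgn}x,0,z^*)$, with probability $\frac12$ each. Elsewhere use the gradient direction. The first line makes an angle of $45^\circ$ with the gradient, so (A3) holds without exception.

Each target minimizes $|z|^2/2$ on its line, and the second derivative along the line is at least $|z|^2/51$. Given coefficients satisfying (2.2), rescale them and take the blocks so long that $A_n\ge T_n$ and (β) holds with high probability, cycle $n$ serving as crossing $n$. On that event, (4.3) shows inductively that cycle $n$ starts with $2^{1-n}\le|z|\le1$ and $\big||x|-2\big|\le\frac1{16}$, and ends within $2^{-n}/16$ of its target. The iterates therefore stay bounded and pass infinitely often through $|x|\le\frac12$, where $\partial f/\partial y=1$.
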